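\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\hM}{\widehat M}
\newcommand{\tM}{\widetilde M}
\newcommand{\bM}{\overline M}
\newcommand{\tK}{\widetilde K}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\err}{\|\sin_\Theta(\widehat U,U)\|_F}

\title{Average Gradient Outer Product in kernel regression recovers the central subspace with minimax accuracy}
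\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a single kernel ridge regression (KRR) fit determines the central subspace of a multi-index model $f^*(x)=h(Ux)$, $U\in\R^{r\times d}$. The estimator is the top-$r$ eigenspace of the Average Gradient Outer Product (AGOP) of the fit. Zhu, Davis, Drusvyatskiy and Fazel proved that it is consistent for hypercube inputs, polynomial links, sufficiently incoherent $U$ and $n=d^{p+\delta}$ samples, with an error bound that is never below $d^{-1/4}$. We show that the error has the parametric order $\sqrt{d/n}$ for Gaussian inputs. On the hypercube it is at most of order $\sqrt{d/n}+\mu/d$, where $\mu$ is the coherence of $U$, and neither term can be removed. For $d^p\ll n\ll d^{p+1}$ we compute the risk including its constant. If $h$ has degree at most $p$ and the noise is Gaussian, this constant is minimax, even among estimators that know $h$. We also find the exact order of the error in their AGOP approximation theorem, and prove it with no coherence, polynomial or multi-index assumption.
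\end{abstract}

\section{Introduction}
A trained predictor can be used to find the directions in the input on which the labels depend. A common way to do so is to average the outer products of its gradients and keep the leading eigenvectors. This operation drives Recursive Feature Machines \cite{rfm}. Since the predictor was trained with no knowledge of any low-dimensional structure, it is natural to ask how much statistical accuracy the operation loses.

We examine this question for the multi-index model
\[
y=h(Ux)+\text{noise},\qquad U\in\R^{r\times d},\qquad UU^\top=I_r,
\]
where the goal is to estimate the central subspace $\mathrm{row}(U)$. Given samples $(X_i,Y_i)$, $i\le n$, one fits a KRR predictor $\hat f$ with an inner-product kernel and forms the empirical AGOP
\begin{equation}\label{eq:agop}
\hM=\frac1n\sum_{i=1}^n\nabla\hat f(X_i)\nabla\hat f(X_i)^\top .
\end{equation}
The estimator $\widehat U\in\R^{r\times d}$ has orthonormal rows that span a top-$r$ eigenspace of $\hM$.

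Zhu, Davis, Drusvyatskiy and Fazel \cite{zddf} analyzed this method for uniform inputs on $\{-1,1\}^d$, polynomial $h$, and $n=d^{p+\delta}$ with $\delta\in(0,1)$. Let $M_{\le p}$ be the population AGOP of the part of the target of degree at most $p$, and let $\mu\in[1,d/r]$ be the coherence of $U$. Their main theorem bounds $\|\hM-M_{\le p}\|_\op$ in probability by
\begin{equation}\label{eq:old}
d^{\epsilon}\big(d^{-\delta/2}+d^{-(1-\delta)/2}+\mu^{1/2}d^{-(1+\delta)/4}+\mu d^{-(2+\delta)/4}+\mu^2d^{-(2+\delta)/2}\big).
\end{equation}
They deduce that $\widehat U$ is consistent if the low-degree part of $h$ involves all $r$ directions and $\mu\le d^{1/2+\delta/4-\gamma}$ for some $\gamma>0$. The bound \eqref{eq:old} is at least $d^{-1/4}$, however large $p$ is.

\paragraph{Optimal subspace estimates from an inaccurate predictor.}
The eigenspace is far more accurate than \eqref{eq:old} suggests. For $p\ge2$ the leading part of $\hM-M_{\le p}$ is a bias, which reweights the polynomial degrees of the target and barely moves the eigenspace. The random part is only of order $\sqrt{d/n}$ in Frobenius norm, although $\hat f$ fits about $d^p$ coefficients and may interpolate noisy labels. To first order, its effect on the eigenspace equals the error of nonlinear least squares with a known link.

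\paragraph{Contributions.}
First, we replace \eqref{eq:old} by the sharp bound $\sqrt{d/n}+d^{-\delta}+d^{-2(1-\delta)}$, valid for arbitrary labels with eight moments (Theorem~\ref{thm:agop}). Second, we prove subspace recovery at rate $\sqrt{d/n}$ for Gaussian inputs and $\sqrt{d/n}+\mu/d$ on the hypercube, including at integer sample exponents (Theorem~\ref{thm:rate}). Third, we linearize $\hM$, compute the limiting risk of $\widehat U$, and prove a lower bound that matches it exactly for links of degree at most $p$ (Theorems~\ref{thm:lin}, \ref{thm:risk} and~\ref{thm:lower}).

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $e_a$ for the standard basis vectors, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. For functions of the input, possibly vector valued, $\|f\|$ and $\ip{f,f'}$ refer to $L_2$ of the input law. The rows of $U_\perp$ complete those of $U$ to an orthonormal basis, and $\sin_\Theta(\widehat U,U)=\widehat UU_\perp^\top$.

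Limits are taken as $d\to\infty$, and inequalities are asserted for all large $d$. The constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on quantities that the assumptions hold fixed. The symbols $O_\P$ and $o_\P$ denote orders in probability.

\section{Related work}
\paragraph{Sufficient dimension reduction and multi-index models.}
Gradient outer products built from local smoothers are classical \cite{hjps,xtlz}. In fixed dimension, Xia \cite{xia} derived limit laws for single-index versions of these methods, and Ma and Zhu \cite{mazhu} constructed efficient estimators of the central subspace. Yuan et al.\ \cite{yuan} obtain the rate $C_dn^{-1/2}$ from smoothed gradients when the input density is known. For polynomial links, their $C_d$ is a power of $d$ that grows with the degree. Methods designed for index models can reach the rate $\sqrt{d/n}$, and can succeed with far fewer than $d^p$ samples \cite{lin,leap}. Our results concern the accuracy of the unmodified estimator of \cite{zddf}.

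\paragraph{High-dimensional KRR and spectral structure.}
Taylor approximation of kernel matrices goes back to El Karoui \cite{elk}. The splitting of the kernel into a low-degree part and an effective ridge is due to \cite{gmmm,mmm}, and Gaussian inputs are studied in \cite{krm}. Rank-one resolvent updates underlie the deterministic equivalents of \cite{cm,ms}. We use these ideas, together with decoupling, which \cite{krm} applies to kernel matrices, and Mendelson's small-ball method \cite{men}. The KRR analyses cited here concern kernel matrices and prediction error. We need the fluctuations of a $d\times d$ quadratic statistic of the in-sample gradients, at a scale that can be any negative power of $d$. Linear functionals of KRR in fixed dimension are treated in \cite{tuo}.

\paragraph{Kernel-based feature learning.}
Iterated gradient-based reweighting is analyzed for sparse targets in \cite{irkm}. For linear Recursive Feature Machines, Cheng et al.\ \cite{linrfm} bound the error of the feature matrix by $O(\sqrt{d/n})$. The closest work to ours is \cite{zddf}, from which we take the estimator, the target $M_{\le p}$ and the nondegeneracy condition. We know of no published sharpening of its bounds.

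\section{Main Results}
\subsection{Model and low-degree population targets}
Fix integers $1\le p\le L$.

\begin{assumption}[Data]\label{as:data}
The pairs $(X_i,Y_i)$ are independent copies of $(x,y)$, where $x$ is either uniform on $\{-1,1\}^d$ or $\mathcal N(0,I_d)$. Moreover $\E y^8=O(1)$ and $d\le n\le d^L$.
\end{assumption}

Let $f^*(x)=\E[y\mid x]$. For a function $f$, let $f_k$ be its Walsh or Hermite component of degree $k$, and define $f_{\le p}$ and $f_{>p}$ accordingly. For Gaussian inputs put $D=\nabla$. On the hypercube let $Df$ be the gradient of the multilinear representative of $f$. Set
\[
M_k=\E\big[Df_k^*(x)\,Df_k^*(x)^\top\big],\qquad M_{\le p}=\sum_{k\le p}M_k .
\]
When $f^*(x)=h(Ux)$, let $U_a\in\R^r$ be the $a$th column of $U$. The coherence and the latent gradient covariance are
\[
\mu=\frac dr\max_a|U_a|^2,\qquad \Sigma_p=\E\big[\nabla h_{\le p}(z)\nabla h_{\le p}(z)^\top\big],\quad z\sim\mathcal N(0,I_r).
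\]

\paragraph{Learning setup.}
The kernel is $K(x,x')=g(\ip{x,x'}/d)$ for a fixed profile $g$. The predictor is $\hat f(x)=K(x,X)(K(X,X)+\lambda I)^{-1}Y$, and the gradients in \eqref{eq:agop} are taken in $\R^d$. If $\hM$ is undefined, we set it to zero.

\begin{assumption}[Kernel]\label{as:kernel}
We have $g(t)=\sum_kg_kt^k$ on $[-1,1]$, with all $g_k\ge0$ and $g_0,\dots,g_p>0$, and $g$ is continuously differentiable near $1$. The ridge satisfies $0\le\lambda=O(1)$. At least one of the following holds:
(a) $\lambda\gtrsim1$;
(b) infinitely many $g_k$ are positive;
(c) the inputs lie on the hypercube, and $n\le d^{k-\eta}$ for some fixed $\eta>0$ and some fixed $k$ with $g_k>0$.
\end{assumption}

By Schoenberg's theorem, the series representation holds for every continuous profile that is positive semidefinite on spheres of all dimensions. For such profiles, the hypotheses of \cite{zddf} imply Assumption~\ref{as:kernel}. Their labels satisfy Assumption~\ref{as:data} after division by $(\E y^2)^{1/2}$, by hypercontractivity. We omit the case $p=0$, where $M_{\le p}=0$.

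Some of our statements also use a fixed link.

\begin{assumption}[Fixed link]\label{as:link}
We have $y=h(Ux)+\varepsilon$ and $\Sigma_p\succ0$, where $r$, $h$ and the law of $\varepsilon$ do not depend on $d$. The noise $\varepsilon$ is independent of $x$, with mean zero and variance $\sigma^2$. For hypercube inputs, $h$ is $C^3$ and its derivatives of order at most three grow at most polynomially.
\end{assumption}

\subsection{Empirical AGOP approximation and subspace recovery}
The first theorem places no structural condition on the labels. It is proved in Appendix~\ref{app:agop}.

\begin{theorem}[AGOP approximation]\label{thm:agop}
Let Assumptions~\ref{as:data} and~\ref{as:kernel} hold with hypercube inputs. There are a constant $m>p$ and numbers $s_1,\dots,s_m\in[0,1]$, which do not depend on the law of the labels, such that
\begin{equation}\label{eq:equiv}
\Big\|\hM-\sum_{k=1}^ms_k^2M_k\Big\|_\op=O_\P\Big(\sqrt{\frac dn}+\frac1d\Big).
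\end{equation}
They satisfy $s_k\lesssim n/d^k$, and $s_k/(1-s_k)\asymp n/d^k$ whenever $g_k>0$. In particular, if $n=d^{p+\delta}$ with $\delta\in(0,1)$, then
\begin{equation}\label{eq:new}
\|\hM-M_{\le p}\|_\op=O_\P\Big(\sqrt{d/n}+d^{-\delta}+d^{-2(1-\delta)}\Big).
\end{equation}
\end{theorem}

The next theorem describes the random part of $\hM$ for both input laws. Its proof is in Appendix~\ref{app:lin}. Define
\[
\omega=\frac{d^p}n+\frac n{d^{p+1}},\qquad q=f^*_{\le p},\qquad
\Lambda=\frac1n\sum_{i=1}^n\big(Y_i-q(X_i)\big)\big(X_i\,Dq(X_i)^\top+Dq(X_i)X_i^\top\big).
\]

\begin{theorem}[AGOP fluctuations]\label{thm:lin}
Under Assumptions~\ref{as:data} and~\ref{as:kernel} there is a deterministic matrix $\bM$ with $\|\hM-\bM\|_F=O_\P(\sqrt{d/n})$. If $\omega\to0$, then also
\[
\|\bM-M_{\le p}\|_*\lesssim\sqrt\omega,\qquad \|\hM-\bM-\Lambda\|_F=O_\P\big(\omega^{1/6}\sqrt{d/n}\big).
\]
\end{theorem}

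We turn to the eigenspace. The following bounds, proved in Appendix~\ref{app:rate}, do not require $n\ll d^{p+1}$. In part (a) the rank and the link may vary with $d$, and the link need not be continuous.

\begin{theorem}[Subspace recovery]\label{thm:rate}
Let Assumptions~\ref{as:data} and~\ref{as:kernel} hold.
\begin{enumerate}
\item[(a)] Suppose the inputs are Gaussian, $r\le d/2$, and the law of $y$ given $x$ depends only on $Ux$. There is a constant $C$ such that, if $\kappa:=\lambda_{\min}(\Sigma_p)\ge C(d^p/n+1/d)$, then
\[
\E\err^2\le\frac{Cd}{\kappa^2n}.
\]
\item[(b)] Suppose the inputs lie on the hypercube, Assumption~\ref{as:link} holds, and $n\gtrsim d^p$. Then
\[
\err=O_\P\Big(\sqrt{\frac dn}+\frac\mu d\Big).
\]
\end{enumerate}
\end{theorem}

\subsection{Exact risk and optimality}
The next three statements are proved in Appendices~\ref{app:risk}, \ref{app:lower} and~\ref{app:sharp}.

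\begin{theorem}[Exact risk]\label{thm:risk}
Let Assumptions~\ref{as:data}--\ref{as:link} hold, with $n/d^p\to\infty$ and $n/d^{p+1}\to0$. For hypercube inputs assume also that $\mu/d=o(\sqrt{d/n})$. Then $\frac nd\err^2$ converges in $L_1$ to
\[
V_p=\sigma^2\tr(\Sigma_p^{-1})+\E\big[h_{>p}(z)^2\,|\Sigma_p^{-1}\nabla h_{\le p}(z)|^2\big].
\]
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix a $C^1$ link $h$ whose gradient grows at most polynomially, and suppose $\Sigma=\E[\nabla h(z)\nabla h(z)^\top]\succ0$. Let $y=h(Ux)+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. For either input law, if $n/d\to\infty$, then
\[
\liminf_{d\to\infty}\ \frac nd\ \inf_{\widehat U}\ \sup_{U:\,\mu\le2}\ \E\err^2\ \ge\ \sigma^2\tr(\Sigma^{-1}).
\]
The infimum is over all estimators, which may depend on $h$ and $\sigma$.
\end{theorem}

If $h$ has degree at most $p$, then $V_p=\sigma^2\tr(\Sigma^{-1})$. With Gaussian noise, the AGOP estimator is then asymptotically minimax with the exact constant. This holds for every $p$ with Gaussian inputs, and for $p\le2$ over the class $\mu\le 2$ on the hypercube.

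\begin{proposition}[Sharpness on the hypercube]\label{prop:sharp}
Let Assumption~\ref{as:kernel} hold with hypercube inputs and $n\le d^L$.
\begin{enumerate}
\item[(a)] Let $g_{p+1}>0$ and $n=d^{p+\delta}$, $\delta\in(0,1)$. Take unit vectors $u_1,\dots,u_{2p+1}$ with disjoint supports, and $y=\prod_{l\le p}\ip{u_l,x}+\prod_{l>p}\ip{u_l,x}$. With probability tending to one, $\|\hM-M_{\le p}\|_\op$ is at least a constant multiple of the rate in \eqref{eq:new}.
\item[(b)] Let $p=2$, $n\ge d^2$ and $y=\ip{u,x}^2-1$. For every integer $s$ with $C\le s\le d/2$ there is a unit vector $u$ with $\mu/d=2/(3s)$ for which
$\err\ge c\mu/d-O_\P(\sqrt{d/n}+1/d)$.
\end{enumerate}
\end{proposition}

Thus $\mu=o(d)$ is the right coherence condition. It suffices for consistency by Theorem~\ref{thm:rate}(b) when $n/d\to\infty$, and consistency can fail when $\mu\asymp d$.

\section{Implications for feature learning}
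\paragraph{One AGOP step acts like least squares with a known link.}
For Gaussian inputs, the proof of Theorem~\ref{thm:risk} shows that the estimated subspace is spanned by the columns of $U^\top+U_\perp^\top W$, where, in Frobenius norm,
\[
W=\frac1n\sum_{i=1}^n\big(Y_i-h_{\le p}(UX_i)\big)\,U_\perp X_i\,\nabla h_{\le p}(UX_i)^\top\Sigma_p^{-1}+o_\P\big(\sqrt{d/n}\big).
\]
This is the least-squares score for the link $h_{\le p}$, multiplied by the inverse of its information matrix. Neither the kernel nor the ridge appears in it. When $h=h_{\le p}$ and the noise is Gaussian, Theorem~\ref{thm:lower} shows that further iterations of a Recursive Feature Machine cannot improve the worst-case subspace risk to first order.

\paragraph{Examples.}
The part of the link that KRR has not learned changes only the constant. For the two links in the experiments of \cite{zddf}, the constants are as follows, with $\mathrm{He}_k$ the Hermite polynomials.
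\begin{center}
\begin{tabular}{lll}
\hline
Link & $V_p$ when $h\ne h_{\le p}$ & $V_p$ for $p\ge4$\\
\hline
$z_1+\mathrm{He}_4(z_1)/\sqrt{24}$ & $\sigma^2+1$\quad($p=1,2,3$) & $\sigma^2/5$\\
$z_1z_2+\mathrm{He}_2(z_1)\mathrm{He}_2(z_2)/2$ & $2\sigma^2+10$\quad($p=2,3$) & $2\sigma^2/3$\\
\hline
\end{tabular}
\end{center}
For instance, take $n=d^{5/2}$ hypercube samples and $\mu=o(d^{1/4})$. Both links then have subspace error of order $d^{-3/4}$, while \eqref{eq:old} is at least $d^{-1/4}$.

\section{Conclusion}
The AGOP of one KRR fit estimates the central subspace at the parametric rate, up to a coherence bias on the hypercube. Between consecutive integer sample exponents, it attains the minimax constant once the fitted degree reaches the degree of the link and that bias is negligible. We have not computed the constant at integer exponents, and we have not treated anisotropic inputs.

\appendix
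\section{Preliminaries}
Assumptions~\ref{as:data} and~\ref{as:kernel} are in force except in Appendix~\ref{app:lower}.

\subsection{Standard tools}
Let $\cP_p$ denote the polynomials of degree at most $p$, regarded as functions of the input. For both input laws, $D$ maps degree $k$ to degree $k-1$, we have $\|Df_k\|^2=k\|f_k\|^2$, and the adjoint of $D_a$ is $x_a-D_a$. We also use the following results.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{od}. A polynomial $V$ of degree $k$ with values in a Euclidean space satisfies $(\E|V(x)|^s)^{1/s}\le(s-1)^{k/2}\|V\|$ for $s\ge2$. The vector case follows from the scalar case by Minkowski's inequality.
\item \emph{Efron--Stein} \cite{blm}. Let $W$ be a symmetric function of $n$ i.i.d.\ observations with values in a Euclidean space, and let $W^-$ be any function of the first $n-1$. Then $\E|W-\E W|^2\le n\E|W-W^-|^2$.
\item \emph{Matrix Chernoff} \cite{tropp}. If $A_i\succeq0$ are independent $N\times N$ matrices with $\|A_i\|_\op\le\rho$ and $\|\sum_i\E A_i\|_\op\le\nu$, then $\P(\|\sum_iA_i\|_\op\ge2\nu+s\rho)\le Ne^{-s}$.
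\item \emph{Davis--Kahan} \cite[Theorem 2]{yws}. For symmetric $A$ and $E$, the sine matrix between the top-$r$ eigenspaces of $A$ and $A+E$ has Frobenius norm at most $2\min(\sqrt r\|E\|_\op,\|E\|_F)/(\lambda_r(A)-\lambda_{r+1}(A))$.
\end{itemize}

\subsection{Approximating the kernel by a polynomial}
Fix an integer $m\ge18L$. Take it at least $k$ in case (c) of Assumption~\ref{as:kernel}, and at least the degree of $\sum_k g_kt^k$ if this is a polynomial. Put $\tilde g(t)=\sum_{k\le m}g_kt^k$ and
\[
\tK(x,x')=\tilde g(\ip{x,x'}/d)=\ip{\phi(x),\phi(x')},\qquad \phi(x)=\big(\sqrt{g_k}\,d^{-k/2}x^{\otimes k}\big)_{k\le m}.
\]
With $t=|x|^2/d$, the Jacobian $J$ of $\phi$ satisfies $J^\top J=\tilde g'(t)I/d+\tilde g''(t)xx^\top/d^2$. Hence
\begin{equation}\label{eq:jac}
|\phi(x)|^2+d\,\|J(x)\|_\op^2\lesssim(1+|x|^2/d)^m .
\end{equation}
Let $\cH$ consist of the polynomials $f=\ip{\theta,\phi(\cdot)}$ with $\theta$ in the span of $\phi$ over the input space, and put $\|f\|_\cH=|\theta|$. An element of $\cH$ is determined by its values on the input space, so $\nabla f$ is well defined also on the hypercube. Let $T$ be the integral operator of $\tK$ on $L_2$.

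Let $t(x)$ be the point of $[1-d^{-1/3},1+d^{-1/3}]$ nearest to $|x|^2/d$. The tail of $g$ will enter only through
\[
\tl(x)=\lambda+d^{-m}+(g-\tilde g)(t(x)),\qquad \mathsf b(x)=(g-\tilde g)'(t(x))\,x/d .
\]
We have $d^{-m}\le\tl\lesssim1$. In cases (a) and (b) of Assumption~\ref{as:kernel}, $\tl\gtrsim1$. If neither case holds, then $\mathsf b=0$. Define
\[
G=\tK(X,X)+\mathrm{Diag}\big(\tl(X_i)\big),\qquad \beta=G^{-1}Y,\qquad F=\sum_i\beta_i\tK(\cdot,X_i),
\]
\[
z_i=\nabla F(X_i)+\beta_i\mathsf b(X_i),\qquad \tM=\frac1n\sum_iz_iz_i^\top,\qquad \bM=\E\tM,\qquad \overline F=\E F.
\]

On the hypercube, $\tK(x,x')=\sum_S\xi_{|S|}x^Sx'^S$, where $x^S=\prod_{a\in S}x_a$ and
\[
\xi_k=\sum_{j\le m}g_jd^{-j}c_{j,k},\qquad c_{j,k}=\E\big[(x_1+\dots+x_d)^jx_1\cdots x_k\big].
\]
The number $c_{j,k}$ counts words of length $j$ in which exactly the letters $1,\dots,k$ occur an odd number of times. It vanishes unless $j=k+2l$ with $l\ge0$, and then
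\begin{equation}\label{eq:words}
c_{j,k}=\frac{j!}{2^l\,l!}\,d^l\,\big(1+O(1/d)\big).
\end{equation}
Thus $\xi_k\lesssim d^{-k}$, and $\xi_k\asymp d^{-k}$ if $k\le m$ and $g_k>0$.

\begin{lemma}[The space $\cH$]\label{lem:H}
Let $f\in\cH$.
\begin{enumerate}
\item[(a)] We have $\|f_{>p}\|^2\lesssim d^{-p-1}\|f\|_\cH^2$. Every $\psi\in\cP_p$ lies in $\cH$, and $\|\psi\|_\cH^2\lesssim d^p\|\psi\|^2$.
\item[(b)] For unit $v$, $\|v^\top(\nabla f-Df)\|\lesssim\|f\|/d$. Hence $\|\nabla f-Df\|^2\lesssim\|f\|^2/d$ and $\|\nabla f\|\lesssim\|f\|$.
\item[(c)] For Gaussian inputs and $0\preceq B\preceq I$, the function $\tl(x)+\phi(x)^\top B\phi(x)$ is within $O(d^{-1/2})$ of its mean in $L_4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On the hypercube, use $\|f\|_\cH^2=\sum_{k:\xi_k>0}\|f_k\|^2/\xi_k$. For Gaussian inputs, let $A$ be a symmetric $k$-tensor and let $\mathbf H_k$ be the Hermite tensor, so that $\|\ip{A,\mathbf H_k}\|^2=k!\,|A|^2$. The polynomial $\ip{A,x^{\otimes k}}$ is a combination of the polynomials $\ip{\tr^lA,\mathbf H_{k-2l}}$ with coefficients independent of $d$. The same holds with monomials and Hermite tensors exchanged. Moreover $|\tr^lA|\le d^{l/2}|A|$. The first expansion gives $\|f_j\|\lesssim\sum_ld^{-(j+2l)/2}d^{l/2}\|f\|_\cH\lesssim d^{-j/2}\|f\|_\cH$. For $k\le p$, the second gives $\|\ip{A,\mathbf H_k}\|_\cH\lesssim\sum_ld^{(k-2l)/2}d^{l/2}|A|\lesssim d^{k/2}|A|$.

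(b) Only the hypercube needs proof. For $|S|=k$ and $\xi_k>0$, the element of $\cH$ that agrees with $x^S$ on the hypercube is $\xi_k^{-1}\E_{x'}[\tK(x,x')x'^S]$. At a point of the hypercube, its $a$th partial derivative is $\xi_k^{-1}\xi'_{|S\triangle\{a\}|}x_ax^S$, where $\xi'_k=\sum_{j\le m}jg_jd^{-j}c_{j-1,k}$. Comparing terms by \eqref{eq:words} gives $\xi'_{k-1}=(1+O(1/d))\xi_k$ for $k\ge1$, and $\xi'_{k+1}=O(\xi_k/d)$. Therefore
\[
\nabla f-Df=\sum_{k\le m}\big(\alpha_kDf_k+\alpha_k'\,xf_k\big)\qquad\text{with scalars }\alpha_k,\alpha'_k=O(1/d).
\]
Now $\|v^\top Df_k\|\lesssim\|f_k\|$, and $\|\ip{v,x}f_k\|\lesssim\|f_k\|$ by hypercontractivity.

(c) We have $|\tl(x)-\tl(x')|\lesssim\big||x|^2-|x'|^2\big|/d$, which handles $\tl$. By \eqref{eq:jac}, the gradient $2J^\top B\phi$ of $\phi^\top B\phi$ has $L_2$ norm $O(d^{-1/2})$. Apply the Gaussian Poincar\'e inequality and hypercontractivity.
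\end{proof}

\subsection{Norm comparisons on the sample}
Call an event \emph{overwhelming} if its complement has probability $O(d^{-A})$ for every $A$.

\begin{lemma}[Good event]\label{lem:good}
The following events are overwhelming, both for the full sample and for its first $n-1$ points.
\begin{enumerate}
\item[(G1)] $|\ip{X_i,X_j}/d-\mathbf 1_{i=j}|\le d^{-1/3}$ for all $i,j$.
\item[(G2)] $G\succeq cI$. On the hypercube, also $G\succeq cI+\xi_{|S|}\chi_S\chi_S^\top$ for all $S$, where $\chi_S=(X_i^S)_i$.
\item[(G3)] $n\|f\|^2\lesssim\|f\|_\cH^2+\sum_if(X_i)^2$ for all $f\in\cH$.
\item[(G4)] $\sum_i|\nabla f(X_i)|^2\lesssim n\|f\|^2+d^{-1/2}\|f\|_\cH^2$ for all $f\in\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
(G1) follows from Bernstein's inequality and a union bound.

(G2) is immediate if $\tl\gtrsim1$, so consider case (c). Put $N=\binom dk$ and $\pi(x)=N^{-1/2}(x^S)_{|S|=k}$. This is a unit vector with covariance $I/N$, and $n/N\lesssim d^{-\eta}$. Let $\Delta$ be the off-diagonal part of the Gram matrix of the $\pi(X_i)$. Then $\Delta$ is four times the average, over all $\mathcal I\subset[n]$, of its zero-padded blocks $\Delta_{\mathcal I\times\mathcal I^c}$.

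Fix $\mathcal I$, and let $\Omega$ have rows $\pi(X_j)$, $j\notin\mathcal I$. The matrix Chernoff bound gives $\|\Omega\|_\op^2\lesssim\log^2d$ with overwhelming probability. Given $\Omega$, the vectors $\Omega\pi(X_i)$, $i\in\mathcal I$, are independent, with covariance $\Omega\Omega^\top/N$ of trace at most $n/N$. By hypercontractivity, their squared norms are all at most $d^{-\eta/2}$ with overwhelming probability. Truncating at this level and applying the Chernoff bound again gives $\|\Delta_{\mathcal I\times\mathcal I^c}\|_\op^2\lesssim d^{-\eta/2}\log^2d$ with overwhelming probability.

The norm of the block never exceeds $n$, so each of its $L_s$ norms is $O(d^{-\eta/5})$, uniformly in $\mathcal I$. By Minkowski's and Markov's inequalities, $\|\Delta\|_\op\le1/2$ is overwhelming. The degree-$k$ part $\xi_kN(I+\Delta)$ of $G$ is then at least $2cI$. This proves (G2), because $\xi_{|S|}\chi_S\chi_S^\top$ is a separate summand of $G$ when $|S|\ne k$, and has norm $n\xi_k=o(1)$ when $|S|=k$.

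(G3) By hypercontractivity and the Paley--Zygmund inequality, $\E\min(|f(x)|,1)\ge c_0>0$ for all $f\in\cH$ with $\|f\|=1$. Symmetrization and contraction \cite{blm} give
\[
\E\sup_{\|f\|_\cH\le\epsilon\sqrt n}\Big(\E\min(|f(x)|,1)-\frac1n\sum_i\min(|f(X_i)|,1)\Big)\le2\epsilon\|\phi\|\le\frac{c_0}4
\]
for a small constant $\epsilon$. By the bounded differences inequality, the supremum is at most $c_0/2$ with probability at least $1-e^{-nc_0^2/8}$. On this event, each $f$ with $\|f\|=1$ has $\|f\|_\cH^2>\epsilon^2n$ or $\sum_if(X_i)^2\ge nc_0^2/4$.

(G4) Let $\Gamma=n\E[J(x)J(x)^\top]+d^{-1/2}I$. The matrices $\Gamma^{-1/2}J(X_i)J(X_i)^\top\Gamma^{-1/2}\mathbf 1_{|X_i|^2\le2d}$ have norm $O(d^{-1/2})$ by \eqref{eq:jac}, and their means sum to at most $I$. The Chernoff bound and (G1) show that $\sum_iJ(X_i)J(X_i)^\top\preceq3\Gamma$ is overwhelming. Evaluate this inequality at $\theta$ and use Lemma~\ref{lem:H}(b).
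\end{proof}

The \emph{good event} is the intersection of all these events. On it, for every label vector $Y\in\R^n$,
\begin{equation}\label{eq:basic}
|\beta|^2+\|F\|_\cH^2+n\|F\|^2+\sum_i|z_i|^2\lesssim|Y|^2 .
\end{equation}
Indeed, (G2) bounds $|\beta|^2$ and $\|F\|_\cH^2\le Y^\top G^{-1}Y$. Since $F(X_i)=Y_i-\tl(X_i)\beta_i$, (G3) bounds $n\|F\|^2$. Then (G4) and $|\mathsf b(X_i)|\lesssim d^{-1/2}$ bound the last sum.

\begin{lemma}[Reduction]\label{lem:red}
With probability $1-O(n^{-4})$, we have $\|\hM-\tM\|_F\le n^{-2}$.
\end{lemma}

\begin{proof}
On the good event, $g-\tilde g$ and its derivative are $O(d^{-m/3})=O(n^{-6})$ at every $\ip{X_i,X_j}/d$ with $i\ne j$. So $\|K(X,X)+\lambda I-G\|_\op\lesssim n^{-5}$, and the coefficient vector $\hat\beta$ of $\hat f$ satisfies $|\hat\beta-\beta|\lesssim n^{-5}|Y|$. Comparing $\nabla\hat f(X_i)=\sum_j\hat\beta_jg'(\ip{X_i,X_j}/d)X_j/d$ with $z_i$ term by term gives $|\nabla\hat f(X_i)-z_i|\lesssim n^{-9/2}|Y|$. By \eqref{eq:basic}, $\|\hM-\tM\|_F\lesssim n^{-5}|Y|^2$. Finally, $\P(|Y|>n)\le\E|Y|^8/n^8\lesssim n^{-4}$.
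\end{proof}

\paragraph{Convention.}
Since $\tl\ge d^{-m}$, each squared error that we need to bound in expectation is at most $d^C(1+\max_i|X_i|)^C(1+|Y|)^4$. By H\"older's inequality, the complement of the good event contributes $O(d^{-A})$ to that expectation, for every $A$. We therefore carry out all moment estimates on the good event, without writing its indicator. Exact identities, symmetry arguments and the Efron--Stein inequality are applied before this restriction.

\subsection{Removing one observation}
Write $(x,y)=(X_n,Y_n)$, and mark objects built from the first $n-1$ observations with a minus sign. Give $\cH$ a second Hilbert norm,
\[
\tn f^2=\|f\|_\cH^2+\sum_{j<n}f(X_j)^2/\tl(X_j).
\]
With $\mathsf k(x)=(\tK(x,X_j))_{j<n}$, define
\[
R_x(x')=R(x,x')=\tK(x,x')-\mathsf k(x)^\top(G^-)^{-1}\mathsf k(x').
\]
This is the posterior covariance of Gaussian process regression. Since $R_x(X_j)=\tl(X_j)[(G^-)^{-1}\mathsf k(x)]_j$, it is the reproducing kernel for $\tn\cdot$. Let $\cR$ be its integral operator, and put
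\[
\gamma(x)=\tl(x)+R(x,x),\qquad Z_jf=\nabla f(X_j)-\frac{f(X_j)}{\tl(X_j)}\mathsf b(X_j),\qquad \zeta(x)=(\nabla R_x)(x)+\mathsf b(x).
\]
Block inversion of $G$ gives $1/\gamma(x)=(G^{-1})_{nn}$ and $\beta_j=\beta_j^--\beta_nR_x(X_j)/\tl(X_j)$ for $j<n$. It also gives
\begin{equation}\label{eq:loo}
\begin{aligned}
\beta_n&=(y-F^-(x))/\gamma(x),&\qquad F&=F^-+\beta_nR_x,\\
z_j&=z_j^-+\beta_nZ_jR_x\quad(j<n),&z_n&=\nabla F^-(x)+\beta_n\zeta(x).
\end{aligned}
\end{equation}
Let $\Upsilon=1+\frac1n\sum_{j<n}Y_j^2$, so that $\E\Upsilon^4\lesssim1$ and $\Var\Upsilon\lesssim1/n$. Part (c) of the next lemma is the source of the parametric rate.

\begin{lemma}[Influence of one observation]\label{lem:loo}
The following hold on the good event.
\begin{enumerate}
\item[(a)] For $f\in\cH$, $\ n\|f\|^2+\sum_{j<n}|Z_jf|^2+d\sum_{j<n}|Z_jf-\nabla f(X_j)|^2\lesssim\tn f^2$.
\item[(b)] $1/\gamma(x)\lesssim1$, $\ \tn{R_x}\lesssim1$, $\ \|R_x\|^2\lesssim1/n$, and $|\zeta(x)|^2\lesssim1/d$.
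\item[(c)] Let $\ell$ be a linear functional on $\cH$ with $|\ell(f)|\le A\tn f$. Then the function $x\mapsto\ell(R_x)$ belongs to $\cH$ and has $L_2$ norm $O(A/\sqrt n)$. In particular, $\|\cR\|_\op\lesssim1/n$.
\item[(d)] The eighth moments of $\beta_n$, $F^-(x)$ and $|\nabla F^-(x)|$ are $O(1)$. If $V$ is a vector-valued polynomial of degree at most $2m$ determined by the first $n-1$ observations, then $\E[\beta_n^2|V(x)|^2]\lesssim\E[\Upsilon\|V\|^2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (G3), (G4), $\tl\lesssim1$ and $|\mathsf b(X_j)|^2/\tl(X_j)\lesssim1/d$. For (b), use (G2), the inequalities $\|R_x\|_\cH^2\le\tn{R_x}^2=R(x,x)\le\tK(x,x)$, part (a) and \eqref{eq:jac}.

For (c), the reproducing property shows that $x\mapsto\ell(R_x)$ is the Riesz representer of $\ell$. Its $\tn\cdot$ norm is at most $A$, so (a) applies. The functional $\ell(f)=\ip{\psi,f}$ has $A\lesssim\|\psi\|/\sqrt n$ by (a), which gives the bound on $\cR$.

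For (d), note that $|\beta_n|\lesssim|y|+|F^-(x)|$, and that $\|\nabla F^-\|^2\lesssim\|F^-\|^2\lesssim\Upsilon$ by \eqref{eq:basic}. Condition on the first $n-1$ observations, and apply the Cauchy--Schwarz inequality and hypercontractivity in $x$.
\end{proof}

\section{A variance bound and proof of Theorem~\ref{thm:agop}}\label{app:agop}
\begin{proposition}[Variance]\label{prop:var}
For both input laws, $\E\|\tM-\bM\|_F^2\lesssim d/n$. If $A$ is deterministic with $\|A\|_\op\le1$, then $\Var(\tr(A\tM))\lesssim1/n$.
\end{proposition}

\begin{proof}
Put $\tM^-=\frac1n\sum_{j<n}z_j^-(z_j^-)^\top$ and $Q(x)=\sum_{j<n}(Z_jR_x)(z_j^-)^\top$. By \eqref{eq:loo},
\begin{equation}\label{eq:inc}
n(\tM-\tM^-)=\beta_n\big(Q(x)+Q(x)^\top\big)+E,\qquad E=\beta_n^2\sum_{j<n}(Z_jR_x)(Z_jR_x)^\top+z_nz_n^\top.
\end{equation}
By Lemma~\ref{lem:loo}, $\|E\|_*=\tr E\lesssim\beta_n^2+|\nabla F^-(x)|^2$, so $\E\|E\|_*^2\lesssim1$.

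For vectors $v_j\in\R^d$, apply Lemma~\ref{lem:loo}(a) and (c) to $\ell(f)=\sum_jv_j^\top Z_jf$. This gives the first of the bounds
\begin{equation}\label{eq:key}
\Big\|x\mapsto\sum_{j<n}v_j^\top Z_jR_x\Big\|^2\lesssim\frac1n\sum_{j<n}|v_j|^2,\qquad
\Big\|x\mapsto\sum_{j<n}(Z_jR_x)v_j^\top\Big\|^2\lesssim\frac dn\sum_{j<n}|v_j|^2 .
\end{equation}
The second follows by applying the first to the vectors $(v_j)_b\,e_a$ and summing over $a,b$. With \eqref{eq:basic} we obtain $\|Q\|^2\lesssim d\Upsilon$ and $\|\tr(A(Q+Q^\top))\|^2\lesssim\Upsilon$. By Lemma~\ref{lem:loo}(d), the mean squares of $\|\tM-\tM^-\|_F$ and $\tr(A(\tM-\tM^-))$ are $O(d/n^2)$ and $O(1/n^2)$. The Efron--Stein inequality completes the proof.
\end{proof}

\begin{proposition}[Mean on the hypercube]\label{prop:mean}
For hypercube inputs, $\|\bM-\sum_{k\le m}s_k^2M_k\|_\op\lesssim1/d$, with numbers $s_k$ as in Theorem~\ref{thm:agop}.
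\end{proposition}

\begin{proof}
\emph{Step 1: the mean predictor.}
Given the inputs, $F$ is linear in $Y$, so $\overline F$ is a linear function of $f^*$. This linear map commutes with sign changes and permutations of the coordinates. It is therefore diagonal in the Walsh basis, with $\overline F=\sum_{k\le m}s_kf_k^*$. Since $\ip{x^S,\tK(\cdot,X_i)}=\xi_kX_i^S$ for $|S|=k$,
\[
s_k=\xi_k\,\E[\chi_S^\top G^{-1}\chi_S].
\]
If $\xi_k=0$, then $s_k=0$. Suppose $\xi_k>0$. We have $\chi_S^\top G^{-1}\chi_S\ge n^2/\chi_S^\top G\chi_S$ and $\E\chi_S^\top G\chi_S\le n^2\xi_k+Cn$. Jensen's inequality gives $s_k\ge n\xi_k/(n\xi_k+C)$.

In the other direction, $\xi_k\chi_S^\top G^{-1}\chi_S$ is always at most $1$, and is at most $n\xi_k/(n\xi_k+c)$ under (G2). The number $n\xi_k$ lies between two fixed powers of $d$, so the exceptional event is absorbed by halving $c$. Thus $s_k/(1-s_k)\asymp n\xi_k$, which gives the stated properties of $s_k$.

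\emph{Step 2: two isotropic errors.}
We claim that, for every unit vector $v$,
\begin{equation}\label{eq:iso}
\E\big[\beta_n^2(v^\top\zeta(x))^2\big]\lesssim\frac1{d^2},\qquad \E\big[\beta_n^2\|v^\top DR_x\|^2\big]\lesssim\frac1{nd}.
\end{equation}
The matrices $\E[\zeta(x)\zeta(x)^\top]$ and $(\E\ip{D_aR_x,D_bR_x})_{a,b}$ do not involve the labels. They commute with all signed permutations, so they are multiples of $I$.

Let $V(x)=v^\top\zeta(x)$ and $B=1/d$ for the first claim, and let $V(x)=v^\top DR_x\in L_2$ and $B=1/n$ for the second. By Lemma~\ref{lem:loo}(b), both $\|V\|^2$ and the trace of the corresponding matrix are $O(B)$. Hence $\E\|V\|^2\lesssim B/d$ and $\E\|V\|^4\lesssim B^2/d$. Since $n\ge d$,
\[
\E[\Upsilon\|V\|^2]\le\E\Upsilon\;\E\|V\|^2+(\Var\Upsilon)^{1/2}(\E\|V\|^4)^{1/2}\lesssim B/d .
\]
Lemma~\ref{lem:loo}(d) now gives \eqref{eq:iso}.

\emph{Step 3: the mean AGOP.}
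By exchangeability, $v^\top\bM v=\E(v^\top z_n)^2$. By \eqref{eq:loo}, Lemma~\ref{lem:H}(b) and the first bound in \eqref{eq:iso}, $v^\top z_n$ is within $O(1/d)$ of $v^\top DF^-(x)$ in $L_2(\P)$. So $v^\top\bM v=\E\|v^\top DF^-\|^2+O(1/d)$.

The second bound in \eqref{eq:iso} says that $\E\|v^\top D(F-F^-)\|^2\lesssim1/(nd)\le d^{-2}$. We may therefore replace $F^-$ by $F$. By the Efron--Stein inequality, it also gives $\E\|v^\top D(F-\overline F)\|^2\lesssim1/d$. Consequently, uniformly in $v$,
\[
v^\top\bM v=\|v^\top D\overline F\|^2+O(1/d)=\sum_{k\le m}s_k^2\,v^\top M_kv+O(1/d).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agop}]
Lemma~\ref{lem:red} and Propositions~\ref{prop:var} and~\ref{prop:mean} give \eqref{eq:equiv}. For \eqref{eq:new}, note that $\|M_k\|_\op\le k\|f_k^*\|^2\lesssim1$. Moreover $1-s_k^2\lesssim d^{-\delta}$ for $k\le p$, and $s_k^2\lesssim d^{-2(1-\delta)}$ for $k>p$.
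\end{proof}

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}
The first assertion follows from Lemma~\ref{lem:red} and Proposition~\ref{prop:var}. For the others, assume $\omega\to0$, and note that $\omega\ge d^{-1/2}$. For $\psi\in L_2$ define $w(\psi)=G^{-1}(T\psi(X_i))_{i\le n}$. Then
\begin{equation}\label{eq:w}
\ip{\psi,F}=w(\psi)^\top Y,\qquad w_n(\psi)=\cR\psi(x)/\gamma(x).
\end{equation}
The second identity is \eqref{eq:loo} for the labels $T\psi(X_i)$.

\begin{lemma}[Weights]\label{lem:w}
For $\psi\in\cP_p$, we have $\E(nw_n(\psi)-\psi(x))^2\lesssim\omega\|\psi\|^2$.
\end{lemma}

\begin{proof}
Let $\|\psi\|=1$, and write $\psi(X)=(\psi(X_i))_i$. By exchangeability, the left side equals $n\E|w(\psi)-\psi(X)/n|^2$.

Let $N=\dim\cP_p\lesssim d^p$, and let $\varphi_1,\dots,\varphi_N$ be leading orthonormal eigenfunctions of $T$. Remove their terms from the spectral expansion of $\tK$, and call the remaining kernel $K_>$, with operator $T_>$. By Lemma~\ref{lem:H}(a) and the min-max principle, $\|T_>\|_\op\lesssim d^{-p-1}$. Hence $\E K_>(X_1,X_2)^2\le\|T_>\|_\op\tr T\lesssim d^{-p-1}$.

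Let $\gamma_0=O(1)$ be the mean of $\tl(x)+K_>(x,x)$. This function is constant on the hypercube, where $K_>$ is the part of $\tK$ of degree above $p$. For Gaussian inputs it is within $O(d^{-1/2})$ of $\gamma_0$ in $L_4$, by Lemma~\ref{lem:H}(c). Splitting the kernel gives
\[
G\big(w(\psi)-\psi(X)/n\big)=(T\tau)(X)+\rho-\gamma_0\psi(X)/n,
\]
where
\begin{align*}
\tau&=\sum_{l\le N}\Big(\ip{\varphi_l,\psi}-\frac1n\sum_i\varphi_l(X_i)\psi(X_i)\Big)\varphi_l,\\
n\rho_j&=\sum_{i\ne j}\big(T_>\psi(X_j)-K_>(X_j,X_i)\psi(X_i)\big)+T_>\psi(X_j)
-\big(\tl(X_j)+K_>(X_j,X_j)-\gamma_0\big)\psi(X_j).
\end{align*}
We apply $G^{-1}$ to each of the three terms.

For the first, \eqref{eq:w} and \eqref{eq:basic} give $|w(\tau)^\top Y|\lesssim\|\tau\||Y|/\sqrt n$ for every $Y\in\R^n$. So $n|w(\tau)|^2\lesssim\|\tau\|^2$, and $\E\|\tau\|^2\le\frac1n\sum_l\|\varphi_l\psi\|^2\lesssim d^p/n$ by hypercontractivity.

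For the second, the summands over $i\ne j$ are independent and centered given $X_j$. Hypercontractivity gives $\E(n\rho_j)^2\lesssim n/d^{p+1}+1/d$. Hence $n\E|G^{-1}\rho|^2\lesssim\omega$.

For the third, $G\succeq\tK(X,X)$ implies $\psi(X)^\top G^{-1}\psi(X)\le\|\psi\|_\cH^2\lesssim d^p$. With (G2), this gives $n|G^{-1}\psi(X)/n|^2\lesssim d^p/n$.
\end{proof}

\begin{lemma}[Values and gradients]\label{lem:cons}
We have $\E\|F-q\|^2+\frac1n\E\sum_i|z_i-Dq(X_i)|^2\lesssim\omega$. The same bound holds for $F^-$ and the $z_j^-$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:H}(a) and \eqref{eq:basic}, $\E\|F_{>p}\|^2\lesssim n/d^{p+1}$. Let $\psi\in\cP_p$ have unit norm. By Lemma~\ref{lem:w},
\[
\ip{\psi,\overline F-q}=\E[(nw_n(\psi)-\psi(x))y]=O(\sqrt\omega),
\]
so $\|\overline F_{\le p}-q\|^2\lesssim\omega$. Also $\ip{\psi,F-F^-}=\beta_n\cR\psi(x)$, so Lemma~\ref{lem:loo} and the Efron--Stein inequality give $\Var\ip{\psi,F}\lesssim1/n$. Summing these variances over an orthonormal basis of $\cP_p$ contributes $O(d^p/n)$. Thus $\E\|F-q\|^2\lesssim\omega$. The bound passes to $F^-$ because $\E\|F-F^-\|^2\lesssim1/n$.

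Next write $z_i-Dq(X_i)=\nabla(F-q)(X_i)+\beta_i\mathsf b(X_i)+(\nabla q-Dq)(X_i)$, regarding $q$ as an element of $\cH$. By (G4), the first term has average mean square $O(\omega+d^{-1/2}\E\|F-q\|_\cH^2/n)=O(\omega)$. The other two contribute $O(1/d)$. The same argument applies to the $z_j^-$.
\end{proof}

Since $\bM-M_{\le p}=\E[z_nz_n^\top-Dq(x)Dq(x)^\top]$, Lemma~\ref{lem:cons} and the Cauchy--Schwarz inequality give $\|\bM-M_{\le p}\|_*\lesssim\sqrt\omega$. The last assertion of the theorem follows from Lemma~\ref{lem:red} and the next bound.

\begin{proposition}[Linearization]\label{prop:lin}
We have $\E\|\tM-\bM-\Lambda\|_F^2\lesssim\omega^{1/3}d/n$.
\end{proposition}

\begin{proof}
Put $\Psi(x)=x\,Dq(x)^\top$. Its entries lie in $\cP_p$, so $\E[(y-q(x))\Psi(x)]=0$ and $\E\Lambda=0$. Also $\|\Psi\|^2\lesssim d$. By the Efron--Stein inequality for $\tM-\Lambda$ and \eqref{eq:inc}, it suffices to prove
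\begin{equation}\label{eq:goal}
\E\|\beta_nQ(x)-(y-q(x))\Psi(x)\|_F^2\lesssim\omega^{1/3}d .
\end{equation}

We first show that $\E\|Q-n\cR\Psi\|^2\lesssim\omega d$, where $\cR$ acts entrywise. The $(a,b)$ entry of $Q(x)-n\cR\Psi(x)$ is the sum of the following four functionals, evaluated at $f=R_x$:
\begin{align*}
\ell_1(f)&=\sum_{j<n}(Z_jf)_a\,\big(z_j^--Dq(X_j)\big)_b,\\
\ell_2(f)&=\sum_{j<n}\big(Z_jf-\nabla f(X_j)\big)_a\,D_bq(X_j),\\
\ell_3(f)&=\sum_{j<n}\big(\partial_af(X_j)D_bq(X_j)-\ip{\partial_af,D_bq}\big),\\
\ell_4(f)&=(n-1)\ip{\partial_af,D_bq}-n\ip{f,x_aD_bq}.
\end{align*}
For each of them we bound $\sum_{a,b}\E\|x\mapsto\ell(R_x)\|^2$ using Lemma~\ref{lem:loo}(c).
\begin{itemize}
\item For $\ell_1$, the sum is $O(\omega d)$ by \eqref{eq:key} and Lemma~\ref{lem:cons}.
\item For $\ell_2$, Lemma~\ref{lem:loo}(a) allows $A^2\lesssim d^{-1}\sum_jD_bq(X_j)^2$. The sum is $O(1)$.
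\item For $\ell_3$, we may take $A$ to be the norm of the centered sum of the independent vectors $\partial_a\phi(X_j)D_bq(X_j)$. By \eqref{eq:jac} and hypercontractivity, $\E A^2\lesssim n\|D_bq\|^2/d$. The sum is $O(1)$.
\item For $\ell_4$, use $\ip{D_af,D_bq}=\ip{f,x_aD_bq-D_aD_bq}$, Lemma~\ref{lem:H}(b) and $n\ge d$. They give $|\ell_4(f)|\lesssim n\|f\|(\|D_bq\|/d+\|D_aD_bq\|)$. So $A^2/n\lesssim\|D_bq\|^2/d^2+\|D_aD_bq\|^2$, and the sum is $O(1)$.
\end{itemize}

Now put $V=Q(x)/\gamma(x)$. The bound just proved, \eqref{eq:w}, and Lemma~\ref{lem:w} applied to each entry of $\Psi$ give $\E\|V-\Psi(x)\|_F^2\lesssim\omega d$. Moreover,
\[
\beta_nQ(x)-(y-q(x))\Psi(x)=(y-F^-(x))\big(V-\Psi(x)\big)+(q-F^-)(x)\,\Psi(x).
\]
On the good event, the variables $d^{-1/2}\|V-\Psi(x)\|_F$ and $(q-F^-)(x)$ have $L_2(\P)$ norm $O(\sqrt\omega)$. Their $L_8(\P)$ norms are $O(1)$, by hypercontractivity and $\|Q\|^2\lesssim d\Upsilon$. The inequality $\|\cdot\|_{L_4}\le\|\cdot\|_{L_2}^{1/3}\|\cdot\|_{L_8}^{2/3}$ bounds their $L_4(\P)$ norms by $O(\omega^{1/6})$. The Cauchy--Schwarz inequality now yields \eqref{eq:goal}.
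\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
Write $P=U^\top U$.

\subsection{Gaussian inputs}
We need a bound on the bias that does not require $\omega\to0$.

\begin{lemma}[Low-degree bias]\label{lem:bias}
For Gaussian inputs, $\|\overline F_{\le p}-q\|^2\lesssim d^p/n+1/d$.
\end{lemma}

\begin{proof}
Let $\psi\in\cP_p$ have unit norm. Put $w=w(\psi)$ and $\tilde\psi(x)=n\E[w_n\mid x]$. By \eqref{eq:w}, $\ip{\psi,\overline F-q}=\ip{\tilde\psi-\psi,f^*}$. It is thus enough to bound $\|\tilde\psi-\psi\|$.

Identity \eqref{eq:loo} for the labels $T\psi(X_i)$ reads $T\psi-\sum_iw_i\tK(\cdot,X_i)=\cR\psi-w_nR_x$. Taking expectations gives
\begin{equation}\label{eq:fixed}
T(\psi-\tilde\psi)=\E[\cR\psi]-\E[w_nR_x].
\end{equation}
By Lemma~\ref{lem:loo}, the last term has norm $O(n^{-3/2})$.

Let $\bar\gamma=\E\gamma(x)\asymp1$. Adding the $n$th point replaces $R$ by $R-R_x\otimes R_x/\gamma(x)$, which changes $\tr\cR$ by $O(1/n)$. The Efron--Stein inequality, applied to the trace for $n$ points, therefore gives $\Var(\tr\cR)\lesssim1/n$. Given the first $n-1$ inputs, $\gamma(x)$ has mean $\E\tl(x)+\tr\cR$. It deviates from this mean by $O(d^{-1/2})$ in $L_4$, by Lemma~\ref{lem:H}(c). The conditional $L_4$ norm of $w_n$ is $O(1/n)$. Hence
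\[
\E[(\gamma(x)-\bar\gamma)^2w_n^2]\lesssim1/(dn^2).
\]
Since $\cR\psi(x)=\gamma(x)w_n$, equation \eqref{eq:fixed} becomes $T(\psi-\tilde\psi)=\epsilon(\tilde\psi+\rho)$, where $\epsilon=\bar\gamma/n$ and $\|\rho\|\lesssim d^{-1/2}$. Equivalently, $\psi-\tilde\psi=\epsilon(T+\epsilon)^{-1}(\psi+\rho)$. For $t>0$ we have $\epsilon/(t+\epsilon)\le\min(1,\sqrt{\epsilon/t})$. Thus $\|\psi-\tilde\psi\|\le\sqrt\epsilon\,\|\psi\|_\cH+\|\rho\|$, and Lemma~\ref{lem:H}(a) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a)]
The law of $(x,y)$ is invariant under the orthogonal maps of $x$ that fix $\mathrm{row}(U)$ pointwise. So $\bM$ commutes with these maps, and
\begin{equation}\label{eq:block}
\bM=P\bM P+c_\perp(I-P),\qquad c_\perp\le\frac{\tr\bM}{d-r}\lesssim\frac1d .
\end{equation}
Let $v\in\mathrm{row}(U)$ be a unit vector. By \eqref{eq:loo}, Lemma~\ref{lem:loo}(b) and Jensen's inequality,
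\[
(v^\top\bM v)^{1/2}\ge(\E\|v^\top\nabla F\|^2)^{1/2}-O(d^{-1/2})\ge\|v^\top\nabla\overline F_{\le p}\|-O(d^{-1/2}).
\]
Here $q=h_{\le p}(U\cdot)$, so $\|v^\top\nabla q\|^2\ge\kappa$. By Lemma~\ref{lem:bias}, the right side is at least $\sqrt\kappa-O(\sqrt{d^p/n}+d^{-1/2})$. If $C$ is large, the top-$r$ eigenspace of $\bM$ is therefore exactly $\mathrm{row}(U)$, with eigengap at least $\kappa/2$. Apply the Davis--Kahan bound, Proposition~\ref{prop:var} and Lemma~\ref{lem:red}. The exceptional event of that lemma contributes $O(r/n^4)$, which is absorbed because $\kappa\lesssim1$.
\end{proof}

\subsection{Hypercube inputs}
For polynomial links, the next lemma is close to \cite[Lemma 1]{zddf}.

\begin{lemma}[Multi-index targets on the hypercube]\label{lem:cube}
Let Assumption~\ref{as:link} hold with hypercube inputs.
\begin{enumerate}
\item[(a)] For $k\le m$, we have $\|M_k(I-P)\|_\op\lesssim\mu/d$.
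\item[(b)] If $\mu/d\to0$, then $\|q-h_{\le p}(U\cdot)\|\to0$ and $\|Dq-U^\top\nabla h_{\le p}(U\cdot)\|\to0$. Consequently, $\|M_{\le p}-U^\top\Sigma_pU\|_*\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varrho=\max_a|U_a|^2=r\mu/d$, and recall that $\sum_a|U_a|^2=r$. With $z'=Ux-x_aU_a$,
\[
D_af^*(x)=\frac12\int_{-1}^1U_a^\top\nabla h(z'+tU_a)\,dt .
\]
The average of $\nabla h(z'\pm U_a)$ equals $\nabla h(Ux)-x_aD_a[\nabla h(U\cdot)]$. All moments of $|Ux|$ are bounded, so the trapezoid rule gives
\begin{equation}\label{eq:trap}
D_af^*=U_a^\top\nabla h(U\cdot)-x_aA_a+B_a,\qquad \|A_a\|\lesssim|U_a|^2,\qquad\|B_a\|\lesssim|U_a|^3,
\end{equation}
where $A_a=U_a^\top D_a[\nabla h(U\cdot)]$ does not depend on $x_a$.

(a) Let $v\perp\mathrm{row}(U)$ be a unit vector, and let $\psi\in\cP_m$. We have $\sum_av_aU_a=0$ and $\ip{\psi,x_aA_a}=\ip{D_a\psi,A_a}$. Therefore
\[
|\ip{\psi,v^\top Df^*}|\le\|D\psi\|\Big(\sum_av_a^2\|A_a\|^2\Big)^{1/2}+\|\psi\|\sum_a|v_a|\,\|B_a\|\lesssim\varrho\|\psi\| .
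\]
Taking $\psi=v^\top Df_k^*$ gives $\|v^\top Df_k^*\|\lesssim\varrho$, and hence $|M_kv|\lesssim\varrho$.

(b) By the Lindeberg theorem and the moment bounds, $\E\varphi(Ux)\to\E\varphi(z)$ for every continuous $\varphi$ of polynomial growth. We claim that $\|[\varphi(U\cdot)]_k\|\to\|\varphi_k\|$ for such $\varphi$, where the limit is a Gaussian norm.

Suppose first that $\varphi$ is a polynomial. Then \eqref{eq:trap}, applied to $\varphi$, gives
\begin{equation}\label{eq:chain}
\|D[\varphi(U\cdot)]-U^\top\nabla\varphi(U\cdot)\|^2\lesssim\varrho .
\end{equation}
Hence $k\|[\varphi(U\cdot)]_k\|^2=\sum_{l\le r}\|[\partial_l\varphi(U\cdot)]_{k-1}\|^2+o(1)$, and the claim follows by induction on $k$. The general case follows because polynomials are dense in Gaussian $L_2$.

The claim for $\varphi=h_{>p}$ and $k\le p$ gives the first limit. The second follows from the first, from $\|D\psi\|\le\sqrt p\,\|\psi\|$ on $\cP_p$, and from \eqref{eq:chain} for $h_{\le p}$. The third follows from the second by the Cauchy--Schwarz inequality and convergence of moments.
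\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
The error is at most $\sqrt r$, so we may assume that $\mu/d$ is below a small constant. Let $M^*=\sum_ks_k^2M_k$. Since $s_k\gtrsim1$ for $k\le p$, Lemma~\ref{lem:cube}(b) gives $UM^*U^\top\succeq cI_r$. By \eqref{eq:equiv} and Lemma~\ref{lem:cube}(a), $\|\hM-PM^*P\|_\op=O_\P(\sqrt{d/n}+\mu/d)$. Apply the Davis--Kahan bound to $PM^*P$.
\end{proof}

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}
Consider the blocks $A=U\tM U^\top$, $B=U_\perp\tM U^\top$ and $A_\perp=U_\perp\tM U_\perp^\top$. On the hypercube the hypotheses imply $\mu/d\to0$, so Lemma~\ref{lem:cube}(b) applies. For Gaussian inputs, the three differences in that statement are zero.

\paragraph{Step 1: the diagonal blocks.}
Theorem~\ref{thm:lin} gives $\|\bM-U^\top\Sigma_pU\|_*\to0$. So $\E A\to\Sigma_p$ and $\E\tr A_\perp\to0$. By Proposition~\ref{prop:var}, $\tr A_\perp$ and the entries of $A$ have variance $O(1/n)$. Since $A_\perp\succeq0$, Chebyshev's inequality gives, for each fixed $\epsilon>0$,
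\[
\P\big(\|A-\Sigma_p\|_\op+\|A_\perp\|_\op>\epsilon\big)=O(1/n)=o(d/n).
\]

\paragraph{Step 2: the off-diagonal block.}
For Gaussian inputs, $\E B=0$ by \eqref{eq:block}. On the hypercube, Proposition~\ref{prop:mean} and Lemma~\ref{lem:cube}(a) give $\|\E B\|_F\lesssim\mu/d=o(\sqrt{d/n})$. The part $\frac1n\sum_i(Y_i-q(X_i))U_\perp Dq(X_i)(UX_i)^\top$ of $U_\perp\Lambda U^\top$ has centered summands, so its mean square is $O(1/n)$. Proposition~\ref{prop:lin} therefore gives, in $L_2(\P)$,
\[
\sqrt{\frac nd}\,B\Sigma_p^{-1}=\frac1{\sqrt n}\sum_i\Xi_i+o(1),\qquad
\Xi_i=\big(Y_i-q(X_i)\big)\frac{U_\perp X_i}{\sqrt d}\big(\Sigma_p^{-1}UDq(X_i)\big)^\top .
\]
The $\Xi_i$ are independent and centered, with $\E\|\Xi_1\|_F^4\lesssim1$. Since $\E\ip{U_\perp X_1,U_\perp X_2}^4\lesssim d^2$, the Cauchy--Schwarz inequality gives $\E(\tr\Xi_1^\top\Xi_2)^2\lesssim1/d$. Separating the terms $i=j$ from the terms $i\ne j$ shows that $\frac1n\|\sum_i\Xi_i\|_F^2$ has mean $\E\|\Xi_1\|_F^2$ and variance $O(1/n+1/d)$.

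Now $|U_\perp x|^2/d\to1$ in every $L_s$. By hypercontractivity, the first two limits in Lemma~\ref{lem:cube}(b) also hold in every $L_s$. Thus
\[
\E\|\Xi_1\|_F^2\to\E\big[(h_{>p}(z)+\varepsilon)^2\,|\Sigma_p^{-1}\nabla h_{\le p}(z)|^2\big]=V_p .
\]
It follows that $\frac nd\|B\Sigma_p^{-1}\|_F^2\to V_p$ in $L_1$. In particular $\frac nd\|B\|_F^2$ is uniformly integrable, and since $n/d\to\infty$,
\[
\P(\|B\|_F>\epsilon)\le\epsilon^{-2}\E\big[\|B\|_F^2\mathbf 1_{\|B\|_F>\epsilon}\big]=o(d/n).
\]

\paragraph{Step 3: the eigenspace.}
Let $\hat A,\hat B,\hat A_\perp$ be the corresponding blocks of $\hM$, and fix a small $\epsilon>0$. By Steps 1 and 2 and Lemma~\ref{lem:red}, the following holds outside an event of probability $o(d/n)$: the matrices $\hat A-\Sigma_p$, $\hat B$ and $\hat A_\perp$ have operator norm at most $2\epsilon$, and $\|\hat B-B\|_F\le n^{-2}$.

By the Davis--Kahan bound, the top-$r$ eigenspace of $\hM$ is then spanned by the columns of $U^\top+U_\perp^\top W$, with $\|W\|_F=O(\epsilon)$. Its invariance under $\hM$ means that $\hat B+\hat A_\perp W=W(\hat A+\hat B^\top W)$. Hence $\|W-\hat B\Sigma_p^{-1}\|_F\lesssim\epsilon\|W\|_F$. The singular values of $W$ are the tangents of the principal angles, so
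\[
\err=(1+O(\epsilon))\,\|B\Sigma_p^{-1}\|_F+O(n^{-2}).
\]
On the exceptional event, $\frac nd\err^2\le rn/d$, so that event contributes $o(1)$ in expectation. Therefore $\limsup\E\big|\frac nd\err^2-V_p\big|=O(\epsilon)$. Let $\epsilon\to0$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the van Trees argument \cite{gl}, one ambient coordinate at a time. Fix a small $\epsilon>0$. Let $V_0\in\R^{d\times r}$ have as columns the normalized indicators of $r$ disjoint sets of size $\lfloor d/r\rfloor$. Let $B\in\R^{d\times r}$ have independent entries, with density proportional to $\cos^2(\pi\sqrt d\,t/(2\epsilon))$ on $|t|\le\epsilon/\sqrt d$. This density has Fisher information $\pi^2d/\epsilon^2$. Put
\[
V=V_0+B,\qquad U_B=(V^\top V)^{-1/2}V^\top,\qquad P_B=U_B^\top U_B,\qquad \Phi(B)=(I-P_0)P_BV_0 .
\]
Since $\|B\|_F\le\epsilon\sqrt r$, every $U_B$ has coherence $1+O(\epsilon)\le2$. For an estimator $\widehat U$, put $\widehat\Phi=(I-P_0)\widehat U^\top\widehat UV_0$. Keeping only the two off-diagonal blocks of a difference of projections gives
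\begin{equation}\label{eq:loss}
\|\sin_\Theta(\widehat U,U_B)\|_F^2=\tfrac12\|\widehat U^\top\widehat U-P_B\|_F^2\ge\|\widehat\Phi-\Phi(B)\|_F^2 .
\end{equation}

Let a dot denote the derivative in the direction $\dot B=e_aw^\top$, for a unit vector $w\in\R^r$. The rows of $V$ have norm $O(d^{-1/2})$, so the derivative of $V^\top V$ is $O(d^{-1/2})$. Also, $\dot P_B$ is the sum of $(I-P_B)\dot B(V^\top V)^{-1}V^\top$ and its transpose. For large $d$ it follows that, in Frobenius norm,
\[
\dot U_B=we_a^\top+O(\epsilon),\qquad \dot\Phi=e_aw^\top+O(\epsilon).
\]
Thus the derivative of $h(U_Bx)$ is $x_a\,w^\top\nabla h(U_Bx)+O(\epsilon)$ in $L_2$. Its second moment is $w^\top\Sigma w+O(\epsilon)$, uniformly in $a$, $w$ and $B$. On the hypercube this follows from $x_a^2=1$ and the Lindeberg theorem. For Gaussian inputs, $x_a$ is within $O(d^{-1/2})$ in $L_4$ of a standard Gaussian variable independent of $U_Bx$.

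Let $B_a,\Phi_a,\widehat\Phi_a\in\R^r$ denote the $a$th rows. Let $S_a$ be the gradient in $B_a$ of the logarithm of the joint density of $B$ and the data. It is the sum of the likelihood score and the prior score, which are uncorrelated. Therefore
\[
\E|\Sigma^{-1}S_a|^2=n\sigma^{-2}\big(\tr\Sigma^{-1}+O(\epsilon)\big)+O(d/\epsilon^2).
\]
The prior density vanishes on the boundary of its support, so integration by parts gives
\[
\E\ip{\widehat\Phi_a-\Phi_a(B),\Sigma^{-1}S_a}=\E\tr\Big(\Sigma^{-1}\frac{\partial\Phi_a}{\partial B_a}\Big)=\tr\Sigma^{-1}+O(\epsilon).
\]
By the Cauchy--Schwarz inequality and $d/n\to0$,
\[
\E|\widehat\Phi_a-\Phi_a(B)|^2\ge(1-O(\epsilon))\,\frac{\sigma^2\tr\Sigma^{-1}}n .
\]
Sum over $a\le d$, use \eqref{eq:loss}, and let $\epsilon\to0$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
(a) Here $M_p=\sum_{l\le p}u_lu_l^\top$ and $M_{p+1}=\sum_{l>p}u_lu_l^\top$, and all other $M_k$ vanish. By Lemma~\ref{lem:red} and Propositions~\ref{prop:var} and~\ref{prop:mean}, the quadratic form of $\hM-M_{\le p}$ equals $s_p^2-1$ at $u_1$ and $s_{p+1}^2$ at $u_{2p+1}$, up to errors $O_\P(n^{-1/2}+1/d)=o_\P(d^{-\delta})$. We have $1-s_p^2\asymp d^{-\delta}$ and $s_{p+1}^2\asymp d^{-2(1-\delta)}$. This settles $p\ge2$, where $\sqrt{d/n}\le d^{-\delta}$.

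For $p=1$ we also need the term $\sqrt{d/n}$. In this case $|(\bM-M_{\le1})u_1|\lesssim d/n$, so Theorem~\ref{thm:lin} gives
\[
(\hM-M_{\le1})u_1=\frac1n\sum_i\ip{u_2,X_i}\ip{u_3,X_i}X_i+o_\P\big(\sqrt{d/n}\big).
\]
The second-moment calculation in Step 2 of Appendix~\ref{app:risk} shows that this vector has norm $(1+o_\P(1))\sqrt{d/n}$.

(b) Let $u$ have $s$ entries equal to $(3s)^{-1/2}$ and $s$ entries equal to $(2/(3s))^{1/2}$, with all other entries zero. Take powers of $u$ entrywise, and put $H=uu^\top-\mathrm{Diag}(u^2)$. On the hypercube $y=x^\top Hx$, so $M_2=4H^2$ and all other $M_k$ vanish. With $P=uu^\top$,
\[
H^2u=\Big(1-\sum_au_a^4\Big)u-u^3+u^5,\qquad |(I-P)u^3|^2=\sum_au_a^6-\Big(\sum_au_a^4\Big)^2=\frac2{81s^2}.
\]
Since $|u^5|\le s^{-2}$, we get $|(I-P)M_2u|\gtrsim1/s$ for $s\ge C$. Also $s_2\gtrsim1$. Thus \eqref{eq:equiv} gives $|(I-P)\hM u|\ge c/s-O_\P(\sqrt{d/n}+1/d)$, and $\hat\lambda:=\|\hM\|_\op\le C$ with probability tending to one. Finally, $\hM-\hat\lambda I$ annihilates $\widehat U^\top$ and has norm at most $\hat\lambda$. Hence
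\[
|(I-P)\hM u|\le|(\hM-\hat\lambda I)u|\le\hat\lambda\,\err,
\]
which proves the claim. \qed

\end{document}
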